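\documentclass[english]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float,algpseudocode}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}
\allowdisplaybreaks

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Ex}{\mathrm{E}}

\begin{document}
\title{Truthfulness Costs as Much as Privacy\\ in Streaming Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Combinatorial Public Projects Problem, at most $k$ of $n$ projects must be chosen for $m$ agents with submodular valuations in $[0,1]$. Differential privacy yields $\varepsilon$-truthful mechanisms for this problem with a constant approximation factor and additive error $\tilde O(k/\varepsilon)$, even in one pass over a stream of projects. We prove that this route to truthfulness is optimal up to logarithmic factors. With a constant number of passes and $(n/k)^{o(1)}$ bits of memory, every $\varepsilon$-truthful mechanism with factor $1/k+\Omega(1)$ has additive error $\Omega(\min\{m,k/\varepsilon\})$. This holds for explicit coverage valuations, with arbitrary payments and unlimited computation. In particular, for fixed $k$, no exactly truthful mechanism with these resources improves on the factor obtained by picking the best single project. We prove the same additive bound, without any memory restriction, for constant-factor mechanisms that make polynomially many value queries to submodular valuations. We also show that more passes remove the obstruction for coverage valuations: with $\tilde O(k)$ passes there is a polynomial-time mechanism that is exactly truthful and differentially private, with factor arbitrarily close to $1-1/e$ and additive error $\tilde O(k/\varepsilon)$.
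\end{abstract}

\section{Introduction}

Suppose that a provider can maintain $k$ shared resources for its users, such as data features or service locations, and that the list of candidates is too long to store. The provider scans the list and asks the users what each candidate is worth to them. A user has two reasons not to answer honestly. The final selection may expose her answers, and she may be able to pull the selection toward her own needs by exaggerating. The task of selecting well in this situation is the \emph{Combinatorial Public Projects Problem} (CPPP) of \cite{PSS}.

\begin{definition}[Public projects]
Let $V$ be a set of $n$ projects. A \emph{valuation} is a monotone submodular function $f:2^V\to[0,1]$ with $f(\emptyset)=0$. It is a \emph{coverage valuation} if there are finitely many items, with nonnegative weights of total at most $1$, such that each project covers a set of items and $f(S)$ is the weight covered by $S$. A \emph{mechanism} receives valuations $f_1,\dots,f_m$ from $m$ agents and outputs a random set $S$ with $|S|\le k$. It is \emph{$(\alpha,\Delta)$-approximate} if on every input
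\[
\Ex\sum_i f_i(S)\ge\alpha\cdot\OPT-\Delta,\qquad\text{where }\OPT=\max_{|S'|\le k}\sum_i f_i(S').
\]
\end{definition}

The two concerns of the users are formalized as follows.

\begin{definition}[Differential privacy, \cite{DMNS}]
A mechanism $\M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\M(A)\in Y]\le e^\varepsilon\Pr[\M(A')\in Y]+\delta$ for every set of outcomes $Y$ and all inputs $A,A'$ that differ by the addition or removal of one agent.
\end{definition}

\begin{definition}[Truthfulness]
A mechanism $\M$ is \emph{$\varepsilon$-truthful} for a class of valuations if there are real-valued payment functions $\pay_i$ such that for every agent $i$ and all $f_i,f_i',f_{-i}$ from the class,
\[
\Ex f_i(\M(f_i,f_{-i}))-\pay_i(f_i,f_{-i})\ \ge\ \Ex f_i(\M(f'_i,f_{-i}))-\pay_i(f'_i,f_{-i})-\varepsilon .
\]
When $\varepsilon=0$ we call $\M$ \emph{truthful} (in expectation).
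\end{definition}

Privacy implies approximate truthfulness, with no payments at all \cite{MT}. The work \cite{GLMRT} used this to get around the hardness of truthful CPPP, at the price of an additive error $\tilde O(k/\varepsilon)$. Chaturvedi, Nguyen and Nguyen \cite{CNN} obtained the same error, with a factor close to $1/2$, in one pass over the projects. Both works show that an error of order $k/\varepsilon$ is necessary \emph{for privacy}. As a requirement, however, truthfulness looks much weaker. It lets one agent change the outcome completely, and it may be enforced with money. Given unlimited resources, the VCG mechanism is truthful and has no error.

\textbf{Problem statement:} We ask how much welfare a streaming mechanism must give up in order to be $\varepsilon$-truthful, and whether it can be exactly truthful. The projects arrive in a fixed order, each with the list of items it covers, and the mechanism has limited memory. Section~\ref{sec:model} describes the model in full.

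Our first result is that exact truthfulness, privacy and efficiency are compatible for coverage valuations if the stream may be read many times.

\begin{restatable}{theorem}{Upper}\label{thm:upper}
Let $\theta,\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. For coverage valuations with $U$ items in total, Algorithm~\ref{alg:main} is truthful, its output set is $(\varepsilon,\delta)$-DP, and its expected welfare is at least
\[
\Big(1-\frac1e-\theta\Big)\OPT-O\Big(\frac{k\log^{1.5}n\,\log(1/\delta)}{\theta\varepsilon}\Big).
\]
It can be run exactly in expected polynomial time, storing $O(mU+k)$ numbers and making $O(k\theta^{-2}\log n\log(nm/\theta))$ passes in expectation.
\end{restatable}

Our main result is that with few passes, truthfulness is as expensive as privacy. We read $k/0$ as $\infty$.

\begin{restatable}{theorem}{Stream}\label{thm:stream}
For every $\theta\in(0,1)$ and integer $p\ge1$ there is $c>0$ such that the following holds for all $k\ge2$, $m\ge1$, $n\ge k/c$ and $0\le\varepsilon\le c$. If an $\varepsilon$-truthful mechanism for coverage valuations makes $p$ passes, uses $(n/k)^c$ bits of memory and is $(1/k+\theta,\Delta)$-approximate, then
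\[
\Delta\ge c\cdot\min\{m,\ k/\varepsilon\}.
\]
This holds even if every valuation has only $O(k\log n/c)$ items.
\end{restatable}

Both the factor and the additive error are tight. Choosing the best single project is truthful with VCG payments, takes one pass, and is $(1/k,0)$-approximate. Additive error $m$ is trivial. The algorithm of \cite{CNN} gives an $\varepsilon$-truthful $(1/2-\theta,\tilde O(k/\varepsilon))$-approximation that retains $\tilde O(k)$ projects, so it meets our memory bound once $n$ is a large polynomial in $k$, $m$ and $U$. Thus that algorithm has optimal additive error, up to logarithms, among all approximately truthful mechanisms with these resources, including those that charge money and offer no privacy.

At $\varepsilon=0$, the theorem says that a truthful mechanism cannot guarantee the factor $1/k+\theta$ even in a large market, where an additive loss of $o(m)$ is forgiven. Yet for coverage valuations a constant factor is possible truthfully without the memory limit \cite{Dughmi}, and in one pass without truthfulness \cite{BMKK}. To our knowledge this is the first separation between truthful and non-truthful streaming algorithms for welfare maximization. Since the exponential mechanism is truthful for every prior \cite{HK}, the theorem also shows that no version of it with such a guarantee can be sampled within these resources.

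The same method shows that the offline algorithm of \cite{GLMRT} has optimal additive error, up to logarithms, among approximately truthful mechanisms that are efficient in the value oracle model.

\begin{restatable}{theorem}{Query}\label{thm:query}
For every $\theta\in(0,1)$ and integer $C\ge1$ there is $c>0$ such that the following holds for all $k\ge1/c$, $m\ge1$, $n\ge k^2$ and $0\le\varepsilon\le c$. If an $\varepsilon$-truthful mechanism for submodular valuations makes at most $n^C$ value queries and is $(\theta,\Delta)$-approximate, then $\Delta\ge c\cdot\min\{m,k/\varepsilon\}$.
\end{restatable}

The constants $c$ that we obtain are very small, and we do not determine the exact number of passes at which truthfulness becomes possible. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}, Theorem~\ref{thm:stream} in Section~\ref{sec:stream}, and Theorem~\ref{thm:query} in Section~\ref{sec:query}. The lower bounds can be read independently of the algorithm.

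\subsection{Related work}

The work \cite{PSS} introduced CPPP and proved polynomial inapproximability for efficient deterministic truthful mechanisms. Lower bounds for randomized mechanisms followed in \cite{Dob,DobV}. Their bounds for truthfulness in expectation require the mechanism to pick exactly $k$ projects. We allow at most $k$, as in \cite{Dughmi,DV}.

The work \cite{Dughmi} gave a truthful $(1-1/e)$-approximation for coverage valuations, and more generally for matroid rank sums, using the convex rounding framework of \cite{DRY}. It addresses neither privacy nor memory. Our algorithm uses its rounding scheme, together with the idea from \cite{DRY} of refining an approximate optimum until the sample is determined.

The work \cite{DV} is the closest to our lower bounds. It rules out a factor $n^{-\gamma}$, for some $\gamma>0$, for truthful mechanisms with polynomially many value queries to submodular valuations, and it tolerates a multiplicative relaxation of truthfulness. Its hard instance has one agent and is necessarily not a coverage function, and it does not address additive errors that grow with $k$ and $1/\varepsilon$. We borrow two ideas from it: scaling up valuations to make payments irrelevant, and hiding the projects of one instance among the more numerous projects of the next.

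The works \cite{GLMRT,CNN} gave the private offline and streaming algorithms discussed above, with factors $1-1/e$ and $1/2-\theta$. The work \cite{GKKMS} obtained factor $1-1/e-\theta$ offline with pure privacy and error $O(k\log n/(\theta\varepsilon))$. The incentive guarantee of all these algorithms is approximate truthfulness.

The work \cite{HK} showed that the exponential mechanism is exactly truthful with suitable payments. For CPPP it has additive error $O(k\log n/\varepsilon)$, but its running time is polynomial in $\binom nk$. Theorem~\ref{thm:upper} gives a polynomial-time counterpart for coverage valuations. Our privacy guarantee concerns the published set; see \cite{HK} for how to protect payments.

The work \cite{FNSZ} showed that the factor $1/2$ of \cite{BMKK} is optimal in one pass. It hides an early element whose advantage appears only in combination with later ones, a feature that our construction shares. Memory lower bounds caused by privacy, for other problems, appear in \cite{DSWZ,ELM}.

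\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$ and use $1[\cdot]$ for indicators. The notation $\tilde O$ hides logarithmic factors and the dependence on $\theta$. We assume $k\le n$ and $n\ge3$.

\begin{lemma}[\cite{MT}]
An $(\varepsilon,\delta)$-DP mechanism is $2(\varepsilon+\delta)$-truthful with zero payments.
\end{lemma}
\begin{proof}
Adding or removing an agent moves the output distribution by at most $\varepsilon+\delta$ in total variation. A misreport is one removal and one addition, and values lie in $[0,1]$.
\end{proof}

Our lower bounds use truthfulness only through the following form of \emph{weak monotonicity} \cite{BCLMNS}.

\begin{lemma}\label{lem:mon}
Suppose that $m_0$ agents all change their report from $f$ to $f'$ while the other reports stay fixed. If $S$ and $S'$ are the outputs of an $\varepsilon$-truthful mechanism before and after the change, then
\[
\Ex[(f'-f)(S')]\ge\Ex[(f'-f)(S)]-2\varepsilon m_0 .
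\]
\end{lemma}
\begin{proof}
For one agent, add the constraint that type $f$ should not report $f'$ to the constraint that type $f'$ should not report $f$. The payments cancel. For $m_0$ agents, change the reports one at a time and sum.
\end{proof}

\subsection{The streaming model}\label{sec:model}

The item weights are available as read-only input. In each pass the projects arrive in the order $1,\dots,n$, each with the list of items that it covers for every agent. The mechanism knows its position in the stream, has free access to a random string, and may compute without limit. It keeps at most $s$ bits between arrivals, and it produces its output from the final memory state. The reports are the same in all passes. The lower bound does not require the mechanism to compute its payments. A project can be stored in $U+O(\log n)$ bits, so the model includes algorithms that retain a few projects and evaluate the valuations on them.

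\subsection{Pointer chasing}

We need a version of the pointer chasing bound of \cite{NW} for small success probabilities. We include the standard proof.

\begin{lemma}\label{lem:pc}
Let $\pi_1,\dots,\pi_{D+1}:[N]\to[N]$ be independent uniformly random functions. Let $z_0=1$ and $z_d=\pi_d(z_{d-1})$. Alice holds the functions of even index and Bob those of odd index. They alternately send $D$ messages of $s$ bits, with Alice first, using public randomness. Any guess computed from the messages and the public randomness equals $z_D$ with probability at most
\[
\frac1N+D\sqrt{\frac{D(s+\log_2N)}{N}} .
\]
\end{lemma}
\begin{proof}
Fix the public randomness. For $d\ge2$ the sender of message $d$ holds $\pi_{d-1}$, so we may let that player append $z_{d-1}$. Let $R_d$ be the first $d$ extended messages. This is the transcript of a protocol, so the two inputs are independent given $R_d$. Let $\delta_d$ be the expected total variation distance between the law of $z_d$ given $R_d$ and the uniform law. Then $\delta_1=0$.

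Message $d+1$, including $z_d$, is sent by the player who does not hold $\pi_{d+1}$. It is therefore independent of $\pi_{d+1}$ given $R_d$. Let $\Gamma_i\in[0,1]$ be the distance from uniform of $\pi_{d+1}(i)$ given $R_d$. With information and entropy measured in bits,
\[
\delta_{d+1}=\Ex\Gamma_{z_d}\le\delta_d+\frac1N\sum_i\Ex\Gamma_i
\le\delta_d+\sqrt{\frac1N\sum_i \mathrm{I}(\pi_{d+1}(i);R_d)}\le\delta_d+\sqrt{\frac{\mathrm{H}(R_d)}N}.
\]
The last two steps use Pinsker's inequality and the independence of the values $\pi_{d+1}(i)$. Finally, $\mathrm{H}(R_d)\le D(s+\log_2N)$, and a guess based on $R_D$ succeeds with probability at most $1/N+\delta_D$.
\end{proof}

\section{Truthful and private streaming with many passes}\label{sec:upper}

In this section we analyze Algorithm~\ref{alg:main}. It optimizes exactly over a fixed family of lotteries, which makes it truthful. The family is an $\ell_r$ ball with $r$ slightly above $1$. The curvature of this ball makes the optimum stable, which gives privacy, and also makes it quick to approach. At the optimum each probability is proportional to a power of a marginal value, as in the power mechanism of \cite{EMMZ}.

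\Upper*

For $q\in\mathbb R_{\ge0}^V$ with $\|q\|_1\le1$, a \emph{draw from $q$} returns project $e$ with probability $q_e$, and nothing with probability $q_0=1-\|q\|_1$. Let $\omega_u$ be the weight of item $u$, and let $y_u$ be the sum of $q_e$ over the projects that cover $u$. The expected welfare of $k$ independent draws is
\[
F(q)=\sum_u\omega_u\big(1-(1-y_u)^k\big).
\]

\begin{algorithm}[ht]
\begin{algorithmic}
\Require Coverage valuations, cardinality bound $k$, parameters $\theta,\varepsilon,\delta$
\State Let $\eta=\theta/3$, \ $t=\lceil(\ln n)/\eta\rceil$, \ $r=1+1/t$, \ $R=(1-\eta)n^{-1/(t+1)}$
\State Let $\beta=\varepsilon/(2+\ln(1/\delta))$ and $\tau=3kt\sqrt{t/\eta}\,/\beta$
\State Let $\K=\{q\ge0:\|q\|_r\le R\}$ and $\Phi(q)=F(q)+\tau\sum_{e\in V}q_e$
\State Let $q^*$ maximize $\Phi$ over $\K$
\State \Return the set of projects obtained in $k$ independent draws from $q^*$
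\end{algorithmic}
\caption{Truthful and private selection of public projects}
\label{alg:main}
\end{algorithm}

By H\"older's inequality, $\|q\|_1\le1-\eta$ on $\K$, and so $1-y_u\ge\eta$. The matrix $K=-\nabla^2F$ is positive semidefinite. Its entry $K_{ee'}$ is the sum of $k(k-1)\omega_u(1-y_u)^{k-2}$ over the items covered by both $e$ and $e'$. Hence on $\K$,
\begin{equation}\label{eq:hess}
0\le K_{ee'}\le(k/\eta)\,\partial_eF .
\end{equation}

\begin{lemma}\label{lem:ball}
For a positive vector $g$, define $q^+\in\K$ by $q_e^+=R\,(g_e/\|g\|_{t+1})^t$. For every $q\in\K$,
\[
\langle g,q^+-q\rangle\ge\frac{\|g\|_\infty\|q^+-q\|_1^2}{4t}.
\]
\end{lemma}
\begin{proof}
For $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|_r$ \cite{BCL}. Its gradient at $q^+$ is $Rg/\|g\|_{t+1}$, and $\|q\|_r\le R=\|q^+\|_r$. Therefore
\[
R\,\langle g,q^+-q\rangle/\|g\|_{t+1}\ge\|q^+-q\|_r^2/(2t).
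\]
Now use $R\le1$ and $\|x\|_1^2\le e^{2\eta}\|x\|_r^2\le2\|x\|_r^2$.
\end{proof}

Apply the lemma with $g=\nabla\Phi(q^*)$, whose entries are at least $\tau$. First-order optimality forces $q^*=q^+$, so $q^*$ is positive. Concavity then gives
\begin{equation}\label{eq:growth}
\Phi(q^*)-\Phi(q)\ge\tau\|q-q^*\|_1^2/(4t)\qquad\text{for all }q\in\K,
\end{equation}
so $q^*$ is unique. The next lemma bounds the effect of one agent on it.

\begin{lemma}\label{lem:stable}
Let $q$ and $q'$ be the optima for two neighbouring inputs, in either order, and let $L_e=\ln(q_e/q_e')$ for $e\in V\cup\{0\}$. Then $|L_e|\le\beta$ for all $e$, and $\sum_{e\in V\cup\{0\}}q_eL_e^2\le\beta^2/k$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the objective of the smaller input and let $\bar F(q)$ be the expected value of the extra agent. For $x\in[0,1]$ let $q(x)$ maximize $\Phi+x\bar F$, and let $g$ and $-K$ be the gradient and Hessian of this objective at $q(x)$. The optimum is characterized by $g_e=\nu q_e^{1/t}$, for a multiplier $\nu>0$, and $\sum_eq_e^r=R^r$. The Jacobian of these equations in $(q,\nu)$ is a negative definite matrix bordered by nonzero multiples of $g$, so it is invertible and $q(x)$ is smooth. Write $\xi_e=\dot q_e/q_e$. Differentiating in $x$ gives
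\begin{equation}\label{eq:diff}
\dot g=\nabla\bar F-K\dot q,\qquad \frac{\dot g_e}{g_e}=\frac{\dot\nu}\nu+\frac{\xi_e}t,\qquad\sum_{e\in V}g_eq_e\xi_e=0 .
\end{equation}

Let $X=\sum_{e\in V}q_e\xi_e^2$ and $Y=\dot q^{\top}K\dot q\ge0$. We have $0\le\partial_e\bar F\le k$, and concavity gives $\langle q,\nabla\bar F\rangle\le\bar F(q)\le1$. Thus $\sum_eq_e(\partial_e\bar F)^2\le k$. Multiply the middle equation of \eqref{eq:diff} by $g_e\dot q_e$ and sum over $e$. By Cauchy--Schwarz,
\[
\tau X/t+Y\le\langle\nabla\bar F,\dot q\rangle\le\sqrt{kX}.
\]
It follows that $X\le kt^2/\tau^2=\beta^2\eta/(9kt)$ and $Y\le kt/(4\tau)$. Since $|(K\dot q)_e|\le\sqrt{K_{ee}Y}$ and $g_e\ge\tau$, the bound \eqref{eq:hess} gives
\[
\frac{|\dot g_e|}{g_e}\le\frac k\tau+\frac k{2\tau}\sqrt{\frac t\eta}\le\frac\beta{2t}.
\]
By \eqref{eq:diff}, $\dot\nu/\nu$ is a weighted average of the numbers $\dot g_e/g_e$. Hence $|\xi_e|\le\beta$ for $e\in V$.

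For the empty draw, $q_0\ge\eta$ and $\dot q_0^2\le X$. So $\xi_0^2\le X/\eta^2\le\beta^2$, using $t\eta\ge1$, and $q_0\xi_0^2\le X/\eta$. Altogether, $\sum_{e\in V\cup\{0\}}q_e\xi_e^2\le2\beta^2/(9k)$. Finally, $L_e=\pm\int_0^1\xi_e\,dx$, and $q_e(x)$ varies by a factor of at most $e^\beta\le2$ on $[0,1]$. Both claims follow, the second by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Truthfulness.} Let $\Phi_{-i}$ be the objective without agent $i$, and let $\pay_i=\max_\K\Phi_{-i}-\Phi_{-i}(q^*)\in[0,1]$. Up to a term that she cannot affect, the utility of agent $i$ is the objective at $q^*$ computed with her true valuation. An honest report maximizes it.

\emph{Privacy.} Let $L$ be the value $L_e$ of Lemma~\ref{lem:stable} at a draw from $q$. We use $e^z\le1+z+z^2$ for $|z|\le1$ twice. First, $\Ex e^{-L}=1$ gives $\Ex L\le\Ex L^2\le\beta^2/k$. Second, $\Ex e^{L/\beta}\le1+2/k$. By Markov's inequality, the total privacy loss of $k$ draws exceeds $\varepsilon$ with probability at most $e^{2-\varepsilon/\beta}=\delta$.

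\emph{Utility.} Put mass $R/k$ on each project of an optimal set of size $k$. This vector lies in $\K$, and $R\ge(1-\eta)e^{-\eta}\ge1-2\eta$. Its $k$ draws cover each item of the optimal solution with probability at least $1-e^{-R}\ge1-1/e-2\eta$. Comparing its objective value with that of $q^*$, we get $F(q^*)\ge(1-1/e-\theta)\OPT-\eta\tau$, which is the claimed bound.

\emph{Implementation.} We use the Frank--Wolfe method, which converges linearly on curved sets \cite{LP}. Start from $q=0$. In each step let $g=\nabla\Phi(q)$ and move to $q+\gamma(q^+-q)$, where $\gamma=\eta/(12kt)$. We store only the numbers $y_u$. They determine $g_e$ when $e$ arrives, so one pass computes $\|g\|_{t+1}$ and the new $y_u$.

During a step each $1-y_u$ grows by a factor of at most $1+\gamma/\eta\le1+1/k$. By \eqref{eq:hess}, the entries of $K$ along the step are at most $(3k/\eta)\|g\|_\infty$. By Lemma~\ref{lem:ball} and concavity, the step increases $\Phi$ by at least
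\[
\gamma\Big(1-\frac{6\gamma kt}\eta\Big)\langle g,q^+-q\rangle\ge\frac\gamma2\big(\Phi(q^*)-\Phi(q)\big).
\]
As $\Phi(q^*)\le m+\tau$ and $\tau\ge1$, \eqref{eq:growth} shows that $\|q-q^*\|_1\le\zeta$ after $O(\gamma^{-1}\log(mt/\zeta))$ passes. Additive rounding errors in this recursion are amplified by only $O(1/\gamma)$, so the number of bits needed per stored number is logarithmic in the parameters and in $1/\zeta$. At that point every $q_e^+$ is within a factor $e^{2tk\zeta/\eta}$ of $q_e^*$. For $\zeta\le\eta/(tk)$, two more passes therefore evaluate the partial sums of $q^*$, in order, to within $O(tk\zeta/\eta)$.

Each draw compares a lazily generated uniform number in $[0,1]$ with these partial sums. All $k$ draws are determined except with probability $O(nk^2t\zeta/\eta)$. If one is not, we halve $\zeta$ and continue with the same uniform numbers. This samples exactly. Starting from a $\zeta$ that makes the failure probability at most $1/2$, the expected number of passes is $O(\gamma^{-1}\log(nm/\theta))$. The $m$ optimizations needed for the payments run in parallel, and agent $i$ is charged $1$ with probability $\pay_i$ by the same kind of comparison.
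\end{proof}

\section{Lower bound for few passes}\label{sec:stream}

In this section we prove Theorem~\ref{thm:stream}. The first part of the argument uses truthfulness alone. We give each project a random label and add to the valuations a small perturbation that depends on the labels. We show that the output of an approximately truthful mechanism is then \emph{stationary}: changing the labels of the chosen projects by a fixed rule can barely increase the perturbation. This holds even if the rule depends on a secret that is hard to learn from the stream.

The second part designs the perturbation so that a stationary output which is spread over the stream must solve a pointer chasing problem. The output is therefore concentrated in one part of the stream, where there is little welfare to be had. This works for a market with about $1/\varepsilon$ agents and a constant share of the budget. Running about $k$ markets side by side gives the bound $k/\varepsilon$.

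\paragraph{Markets.} Let $\eta=1/\lceil16/\theta\rceil$. The construction has two integer parameters, $\kappa_0\le k$ and $\ell\ge1/\eta$, which we choose later. Set
\[
H=\ell^{2\ell+2},\qquad\varepsilon_0=\ell^{-\ell-2},\qquad N=\lfloor(n/k)^{1/(H+1)}\rfloor .
\]
We assume $\varepsilon\le\varepsilon_0$ and $N\ge\ell$. Both hold in our applications once $c$ is small enough.

Let $G=\min\{m,\lfloor k/\kappa_0\rfloor\}$, and let $\kappa$ be the largest multiple of $\kappa_0$ with $G\kappa\le k$, so that $k\le2G\kappa$. We form $G$ disjoint \emph{markets}. Each consists of $\kappa$ consecutive \emph{cells} of $\lfloor n/k\rfloor$ consecutive projects. Each market has $m_0=\min\{\lfloor m/G\rfloor,\lfloor\varepsilon_0/\varepsilon\rfloor\}\ge1$ agents of its own, who share one valuation that depends only on the projects of that market. All other agents have the zero valuation. If $m_0<\lfloor m/G\rfloor$ then $G\neq m$, so in every case
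\begin{equation}\label{eq:size}
Gm_0\ge\min\Big\{\frac m2,\ \frac{\varepsilon_0k}{4\kappa_0\varepsilon}\Big\}.
\end{equation}

The following definition lists what we need from the perturbation.

\begin{definition}[Gadget]\label{def:gadget}
A \emph{gadget} on a market $P$ consists of a finite label set $\Lambda$, a random secret $\pi$, and a function $Q(S;w,\lambda)\in[-1,1]$ that may depend on $\pi$. Its arguments are a set $S\subset P$, weights $w:P\to[0,1]$ and labels $\lambda:P\to\Lambda$. We require $Q(\emptyset;w,\lambda)=0$ and the following.
\begin{enumerate}
\item[(i)] For nonempty $S$,
\[
|Q(S;w,\lambda)-Q(S;w',\lambda')|\le\frac1{|S|}\sum_{e\in S}\Big(|w(e)-w'(e)|+w(e)\,1[\lambda(e)\ne\lambda'(e)]\Big).
\]
\item[(ii)] There is a fixed set function $\psi$ such that for all $\pi,w,\lambda$ and every \emph{strength} $\sigma\in(0,1]$, there is a random valuation $h$ on $P$ with
\[
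\Ex\max_{|S|\le k}|h(S)-\psi(S)-\sigma Q(S;w,\lambda)|\le\sigma^2 .
\]
\end{enumerate}
A \emph{relabelling} is a map $T:\Lambda\to\Lambda$, which may depend on $\pi$, under which each label has at most $N$ preimages.
\end{definition}

\begin{definition}[Hard distribution]\label{def:hard}
A market at \emph{stage} $j\in\{0,\dots,\ell\}$ is generated as follows. Draw independently the secret $\pi$, a uniform offset $o\in\{0,\dots,\ell^\ell-1\}$, and for each project $e$ a uniform label $\lambda(e)$ and a \emph{rank} $r(e)\in\{0,\dots,H\}$ with $\Pr[r(e)\ge i]=N^{-i}$ for $0\le i\le H$. Let $r_j(e)$ be the result of rounding $r(e)$ down to the grid
\[
\{0\}\cup\{i\ge1:\ i\equiv o\ (\mathrm{mod}\ \ell^j)\},
\]
and let $w(e)=r_j(e)/H$. The valuation of the market is $f=(1-\eta)b+\eta h$, where $h$ is drawn as in (ii) with strength $\sigma_j=\ell^{j-\ell-1}$, and
\[
b(S)=\frac1\kappa\sum_{\text{cells }Z}\ \max_{e\in S\cap Z}w(e),\qquad\max\emptyset=0 .
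\]
In the \emph{hard distribution} the markets are independent, and each has a stage drawn uniformly from $\{0,\dots,\ell-1\}$.
\end{definition}

The function $b$ is a coverage valuation. It has an item $(Z,i)$ of weight $1/(\kappa H)$ for each cell $Z$ and $i\in[H]$, covered by the projects $e\in Z$ with $r_j(e)\ge i$. From one stage to the next the perturbation grows by a factor $\ell$, while $b$ hardly moves. Markets at different stages therefore matter equally for welfare.

From now on the input is drawn from the hard distribution. When a market is fixed, $S$ denotes the part of the output that lies in it. Our key lemma is the following; its proof is at the end of the section.

\begin{lemma}\label{lem:key}
For every $\varepsilon$-truthful mechanism, every market and every relabelling $T$,
\[
\Ex\big[Q(S;w,T\circ\lambda)-Q(S;w,\lambda)\big]\le14/\ell .
\]
\end{lemma}

We next record what has to be shown about each market.

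\begin{lemma}\label{lem:welfare}
Let $0\le\alpha\le1/2$. If a mechanism is $(\alpha+8\eta,\Delta)$-approximate and in every market
\begin{equation}\label{eq:goal}
\Pr\big[\,|S|\le\kappa/\eta\ \text{ and }\ b(S)>\alpha+\eta\,\big]\le\eta,
\end{equation}
then $\Delta\ge\eta Gm_0$.
\end{lemma}
\begin{proof}
The output has at most $2G\kappa$ projects, so at most a $2\eta$ fraction of the markets have $|S|>\kappa/\eta$. The average of $\Ex b(S)$ over the markets is thus at most $\alpha+4\eta$, and the expected welfare is at most $(\alpha+5\eta)Gm_0$.

A cell has at least $N^{H+1}$ projects, so it contains one of rank $H$ with probability at least $1-e^{-N}\ge1-\eta/2$. Such a project has weight at least $1-\ell^\ell/H\ge1-\eta/2$. Taking the best project of every cell is feasible, so $\Ex\OPT\ge(1-2\eta)Gm_0$. Since $\alpha+8\eta\le1$, we have $(\alpha+8\eta)(1-2\eta)\ge\alpha+6\eta$, and the claim follows.
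\end{proof}

\paragraph{A coverage gadget.} For Theorem~\ref{thm:stream} we set
\[
B=\kappa_0=\min\{k,1/\eta\},\qquad D=2p,\qquad\rho=\eta^9/2^{D+3},\qquad\ell=896\,\eta^{-2}\rho^{-2D}.
\]
Split each market into $B$ \emph{blocks} of $\kappa/B$ consecutive cells. Every pair $J$ of distinct blocks gets its own pointer chasing instance, with independent uniform functions $\pi_{J,1},\dots,\pi_{J,D+1}$ and pointers $z_{J,d}$ as in Lemma~\ref{lem:pc}. These functions form the secret. Among the \emph{levels} $0,\dots,D$ of $J$, the earlier block \emph{owns} the odd levels and the later block owns the even levels.

A label has one coordinate $\lambda_{J,d}\in[N]$ for each pair $J$ and each $d\in[D]$. We think of it as a guess for $z_{J,d}$, and we put $\lambda_{J,0}=1$. Let $\mathbf e_{J,d,z}$ denote distinct standard basis vectors. To a project $e$ we assign the vector
\[
v_e=\frac1{8B}\sum_{(J,d)}\rho^d\Big(\mathbf e_{J,\,d+1,\,\pi_{J,d+1}(\lambda_{J,d}(e))}-\mathbf e_{J,\,d,\,\lambda_{J,d}(e)}\Big),
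\]
where the sum is over the pairs $J$ that contain the block of $e$ and the levels $d$ of $J$ that this block owns. Note that $\|v_e\|_1\le1/2$. With $a=\eta/\kappa$, define
\[
\mu_S(e,e')=a^2(1-a)^{|S|}\,w(e)w(e'),\qquad Q(S;w,\lambda)=-\sum_{\{e,e'\}\subset S}\mu_S(e,e')\langle v_e,v_{e'}\rangle ,
\]
where the sum is over unordered pairs of distinct projects. Thus $Q$ rewards a project whose guess at level $d$ is the image of another project's guess at level $d-1$. We call $\mu_S(e,e')$ the \emph{mass} of the pair. The total mass is at most $\binom{|S|}2a^2(1-a)^{|S|}$, which is bounded by a binomial probability and hence by $1$.

\begin{lemma}\label{lem:cover}
This is a gadget. The valuation $h$ can be taken to be a coverage valuation with $O(k\sigma^{-4}\log n)$ items, in which the items covered by $e$ are determined by $w(e)$, $v_e$ and randomness independent of the secret.
\end{lemma}
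\begin{proof}
The bound on the total mass gives $|Q|\le1$. For (i), let $u_e=w(e)v_e$, and let $u_e'$ be the corresponding vector for $w',\lambda'$. Both have $\ell_1$ norm at most $1/2$, and
\[
\|u_e-u_e'\|_1\le|w(e)-w'(e)|+w(e)1[\lambda(e)\ne\lambda'(e)].
\]
The two values of $Q$ differ by at most $a^2(1-a)^{|S|}\frac{|S|-1}2\sum_{e\in S}\|u_e-u_e'\|_1$, and the factor in front of the sum is at most $1/|S|$.

For (ii), generate an item as follows. Draw a uniform sign vector $\chi$. Independently for each project $e$, let $e$ \emph{miss} the item with probability
\[
(1-a)\big(1+a\sqrt\sigma\,\langle u_e,\chi\rangle\big)\in[0,1],
\]
by comparing this number with a fresh uniform number. The probability that all of $S$ misses the item is the expectation over $\chi$ of the product of these numbers. We expand this product in $\chi$. The terms of odd degree have mean zero, and those of degrees $0$ and $2$ contribute $(1-a)^{|S|}-\sigma Q(S;w,\lambda)$. The remaining terms contribute, in absolute value, at most
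\[
(1-a)^{|S|}\sum_{i\ge4}\binom{|S|}i\Big(\frac{a\sqrt\sigma}2\Big)^i\le\frac{\sigma^2}{16}(1-a^2)^{|S|}\le\frac{\sigma^2}{16}.
\]
So $S$ covers the item with probability within $\sigma^2/16$ of $\psi(S)+\sigma Q(S;w,\lambda)$, where $\psi(S)=1-(1-a)^{|S|}$.

Let $h$ have $I=\lceil4k\sigma^{-4}\ln(n+1)\rceil$ independent such items, each of weight $1/I$. There are at most $(n+1)^k$ feasible sets. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables,
\[
\Ex\max_{|S|\le k}|h(S)-\Ex h(S)|\le\sqrt{\frac{\ln(2(n+1)^k)}{2I}}\le\frac{\sigma^2}2 .\qedhere
\]
\end{proof}

We can now prove the main result.

\Stream*

\begin{proof}
The numbers $\eta,D,\rho,\ell,H$ depend only on $\theta$ and $p$. For $c\le1/(2H+2)$ the memory is $s\le\sqrt{N+1}$ bits. Since $n/k\ge1/c$, taking $c$ small makes $N$ so large that the bound of Lemma~\ref{lem:pc} is at most $\rho$. The bound on the number of items follows from Lemma~\ref{lem:cover} and the description of $b$.

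Fix a market and a pair $J$ of its blocks, and drop $J$ from the subscripts. A \emph{cross pair} is a pair of projects of $S$ with one member in each block of $J$. It is \emph{wrong at level $d$} if its member $e$ in the block that owns $d$ has $\lambda_d(e)\ne z_d$. Let $M_d$ be the expected mass of the cross pairs that are wrong at level $d$. Then $M_0=0$.

\begin{claim}\label{cl:step}
For every $d\in[D]$ we have $M_d\le2M_{d-1}+3\rho$.
\end{claim}
\begin{proof}
Let $T$ replace the coordinate $\lambda_d$ of a label by $z_d$. This is a relabelling. It changes only the vectors in the block that owns $d$, and only in the coordinates $(J,d,\cdot)$ and $(J,d+1,\cdot)$. These coordinates vanish outside the two blocks of $J$. We bound the change in $-(8B)^2\langle v_e,v_{e'}\rangle$ for each affected pair.

If both $e$ and $e'$ lie in the block that owns $d$, the change is at least $-2\rho^{2d}$. Now let $\{e,e'\}$ be a cross pair with $e'$ in that block. The coordinates $(J,d+1,\cdot)$ contribute at least $-\rho^{2d+1}$ to the change. The coordinates $(J,d,\cdot)$ contribute $\rho^{2d-1}$ times
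\[
1[\pi_d(\lambda_{d-1}(e))=z_d]-1[\pi_d(\lambda_{d-1}(e))=\lambda_d(e')]\ \ge\ 1[\lambda_d(e')\ne z_d]-2\cdot1[\lambda_{d-1}(e)\ne z_{d-1}].
\]
The two sides are equal when $\lambda_{d-1}(e)=z_{d-1}$. Otherwise the left side is at least $-1$ and the right side is at most $-1$.

We sum over pairs, weighted by their mass, and take expectations. The total mass is at most $1$, so Lemma~\ref{lem:key} gives
\[
\rho^{2d-1}(M_d-2M_{d-1})-2\rho^{2d}\le\frac{14(8B)^2}\ell\le\rho^{2D}.
\]
Dividing by $\rho^{2d-1}$ proves the claim.
\end{proof}

\begin{claim}\label{cl:end}
The expected mass of the cross pairs that are not wrong at level $D$ is at most $\rho$.
\end{claim}
\begin{proof}
We turn the mechanism into a protocol for the pointer chasing instance of $J$. All other randomness is public, including the stages, weights, labels, other secrets, the randomness in Lemma~\ref{lem:cover}, and the random string of the mechanism. The earlier block of $J$ depends on this instance only through the functions of even index, which Alice holds. The later block depends on it only through the functions of odd index, which Bob holds. No other project depends on it.

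In each pass Alice runs the mechanism to the end of the earlier block and sends the memory state. Bob finishes the pass and sends the state back. After $D=2p$ messages, the set $S$ is determined by the transcript and the public randomness. We pick each cross pair with probability equal to its mass, and guess the value $\lambda_D$ of its member in the block that owns $D$. With the remaining probability we guess arbitrarily. The success probability is at least the quantity in the claim, and by Lemma~\ref{lem:pc} it is at most $\rho$.
\end{proof}

By the two claims, the expected mass of all cross pairs of $J$ is at most
\[
3\rho(2^D-1)+\rho\le\eta^9/2 .
\]
Now suppose that $|S|\le\kappa/\eta=1/a$ and $b(S)>1/B+\eta$. A block in which $S$ has total weight $W$ contributes at most $\min\{1/B,W/\kappa\}$ to $b(S)$. So there are two blocks in each of which $S$ has total weight at least $\eta\kappa/B$. Their cross pairs have mass at least
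\[
a^2(1-a)^{1/a}\Big(\frac{\eta\kappa}B\Big)^2\ge\frac{\eta^4}{4B^2}.
\]
By Markov's inequality and a union bound over pairs of blocks, this has probability at most
\[
\frac{B^2}2\cdot\frac{\eta^9}2\cdot\frac{4B^2}{\eta^4}\le\eta .
\]
Thus \eqref{eq:goal} holds with $\alpha=1/B$. Since $1/B+8\eta\le1/k+\theta$, Lemma~\ref{lem:welfare} and \eqref{eq:size} give the theorem.
\end{proof}

It remains to prove the key lemma. In passing to the next stage, the grid merges neighbouring ranks into one class, and almost all projects of that class come from its lowest part. The other projects are so rare that we may relabel them without changing the distribution of the input. The random offset ensures that most of the old output lies among these rare projects. By weak monotonicity, the new output is then nearly as good as the relabelled old one.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix the market, and let the other markets be drawn from the hard distribution throughout. When the fixed market is at stage $j$, write $w_j,\lambda_j,b_j,f_j$ for its data and $S_j$ for the output within it. Define
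\[
A_j=\Ex Q(S_j;w_j,\lambda_j),\qquad A_j^T=\Ex Q(S_j;w_j,T\circ\lambda_j).
\]
We will show that for $0\le j<\ell$,
\begin{equation}\label{eq:ladder}
A_{j+1}\ge A_j^T-12/\ell .
\end{equation}
This suffices, because the quantity in the lemma is
\[
\frac1\ell\sum_{j<\ell}(A_j^T-A_j)\le\frac{A_\ell-A_0}\ell+\frac{12}\ell\le\frac{14}\ell .
\]

\emph{The coupling.} We generate stages $j$ and $j+1$ with the same secret, offset and ranks, and with the same other markets. The grids are nested, so $0\le r_j(e)-r_{j+1}(e)\le\ell^\ell$. Hence, pointwise,
\begin{equation}\label{eq:close}
|w_{j+1}-w_j|\le\ell^{-\ell-2}\qquad\text{and}\qquad|b_{j+1}-b_j|\le\ell^{-\ell-2}.
\end{equation}
Call $e$ \emph{rare} if $r_j(e)>r_{j+1}(e)$. Condition on $\pi$, on $o$ and on all the values $r_{j+1}(e)$; the projects remain independent. If $r_{j+1}(e)=i$, then $r(e)$ is conditioned to lie in an interval with least element $i$. So the conditional probability $\nu_e$ that $e$ is rare satisfies
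\[
\nu_e\le\Pr[r(e)>i\mid r(e)\ge i]\le1/N .
\]
Let $\mathcal U$ be the uniform law on $\Lambda$ and let $\mathcal U_T$ be its image under $T$. Since $\mathcal U_T\le N\mathcal U$ pointwise, $(\mathcal U-\nu_e\mathcal U_T)/(1-\nu_e)$ is a probability distribution. If $e$ is rare we set $\lambda_{j+1}(e)=T(\lambda_j(e))$. Otherwise we draw $\lambda_{j+1}(e)$ independently from this distribution. Under our conditioning the labels $\lambda_{j+1}(e)$ are then independent and uniform. Thus $(\pi,w_{j+1},\lambda_{j+1})$ has the law prescribed for stage $j+1$. We draw the valuations $h$ of the two stages with fresh randomness.

\emph{The old output under the new labels.} Condition now on the ranks, on $o\bmod\ell^j$, on the whole input at stage $j$ with its secret and labels, and on $S_j$. The residue $o\bmod\ell^{j+1}$ is still uniform over $\ell$ values. If $w_j(e)>0$, then $r_j(e)\equiv o\pmod{\ell^j}$, and $e$ fails to be rare only if $r_j(e)\equiv o\pmod{\ell^{j+1}}$. This has probability $1/\ell$. Property (i) and \eqref{eq:close} therefore give
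\begin{equation}\label{eq:old}
\Ex Q(S_j;w_{j+1},\lambda_{j+1})\ge A_j^T-2/\ell .
\end{equation}

\emph{The new output.} We have $\eta\sigma_{j+1}\ge\ell^{-\ell-1}$, $\sigma_j=\sigma_{j+1}/\ell$ and $\sigma_{j+1}\le1/\ell$. The function $\psi$ cancels in $f_{j+1}-f_j$. By property (ii) and \eqref{eq:close},
\[
\Ex\max_{|S|\le k}\left|\frac{(f_{j+1}-f_j)(S)}{\eta\sigma_{j+1}}-Q(S;w_{j+1},\lambda_{j+1})\right|
\le\frac{\ell^{-\ell-2}}{\eta\sigma_{j+1}}+\frac{\sigma_j+\sigma_j^2+\sigma_{j+1}^2}{\sigma_{j+1}}\le\frac4\ell .
\]
Apply Lemma~\ref{lem:mon} to each realization of the coupled inputs, with the $m_0$ agents of the market changing from $f_j$ to $f_{j+1}$. Divide by $\eta\sigma_{j+1}$ and take expectations. Using the last display on both sides, and $\varepsilon m_0\le\ell^{-\ell-2}$, we obtain
\[
A_{j+1}\ge\Ex Q(S_j;w_{j+1},\lambda_{j+1})-\frac8\ell-\frac2\ell .
\]
Together with \eqref{eq:old}, this is \eqref{eq:ladder}.
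\end{proof}

\section{Lower bound for value queries}\label{sec:query}

Lemmas~\ref{lem:key} and~\ref{lem:welfare} make no use of the streaming model. In this section we combine them with a gadget that rewards sets containing many projects with one particular label. Value queries cannot find such a set, although a relabelling creates one at once.

\Query*

\begin{proof}
We use the markets of Section~\ref{sec:stream}. Fix smooth functions $\varphi_1,\varphi_2:\mathbb R\to[0,1]$ with
\[
\varphi_1(x)=\begin{cases}1&x\le1/\eta,\\0&x\ge1/\eta+1,\end{cases}\qquad
\varphi_2(y)=\begin{cases}0&y\le\eta/2,\\1&y\ge\eta.\end{cases}
\]
Let $L\ge1$ bound the absolute values of all first and second partial derivatives of $\varphi_1(x)\varphi_2(y)$. In this order, set
\[
\zeta=\frac{e^{-1/\eta-1}}{4L},\qquad\ell=\Big\lceil\frac{28}{\eta\zeta}\Big\rceil,\qquad\kappa_0=\frac{16(H+1)(C+1)}\eta .
\]
These depend only on $\theta$ and $C$. Since $n\ge k^2$ and $k\ge1/c$, for small $c$ we have $k\ge\kappa_0$, $n\ge4/\eta$ and $N\ge\max\{\ell,\,2^{8/\eta^2},\,n^{1/(4H+4)}\}$.

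The gadget has label set $[N]$ and no secret. It is given by
\[
Q(S;w,\lambda)=\zeta\,\varphi_1(x)\varphi_2(y),\qquad x=\frac{|S|}\kappa,\qquad y=\frac1\kappa\sum_{e\in S:\ \lambda(e)=1}w(e).
\]
Property (i) holds because $Q$ vanishes unless $|S|\le(1/\eta+1)\kappa$, and in that case $\zeta L/\kappa\le1/|S|$.

For (ii), take $\psi(S)=1-e^{-x}$ and $h=\psi+\sigma Q$, viewed as a smooth function of $(x,y)$. Adding a project moves $(x,y)$ in a direction $(1,z)$, where $z\in[0,1]$ depends only on the project. For $x\le1/\eta+1$, the derivative of $h$ in such a direction is at least $e^{-x}-2\zeta L\ge0$. Its mixed second derivative in two such directions is at most $-e^{-x}+4\zeta L\le0$, and $h\le1-e^{-x}+\zeta\le1$. For larger $x$ we have $h=\psi$. As $h(\emptyset)=0$, it follows that $h$ is a valuation.

Fix a market, and condition on all randomness except its labels. Run the mechanism with $Q$ replaced by $0$ in this market. The queries and the output of this run are at most $n^C+1$ sets, which do not depend on the labels. A set has $Q\ne0$ only if it contains at most $2\kappa/\eta$ projects of the market and at least $\eta\kappa/2$ of them have label $1$. For a fixed set this has probability at most
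\[
2^{2\kappa/\eta}N^{-\eta\kappa/2}\le N^{-\eta\kappa/4}\le n^{-C-1}.
\]
So with probability at least $1-2/n$, the true run coincides with this run and its output has $Q=0$.

Apply Lemma~\ref{lem:key} to the relabelling $T$ that sends every label to $1$. If $|S|\le\kappa/\eta$ and $b(S)>\eta$, then $Q(S;w,T\circ\lambda)=\zeta$. Since $Q\ge0$,
\[
\zeta\Pr\big[|S|\le\kappa/\eta\text{ and }b(S)>\eta\big]\le\frac{2\zeta}n+\frac{14}\ell\le\zeta\eta .
\]
This is \eqref{eq:goal} with $\alpha=0$. Since $8\eta\le\theta$, Lemma~\ref{lem:welfare} and \eqref{eq:size} complete the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMKK} A.~Badanidiyuru, B.~Mirzasoleiman, A.~Karbasi, and A.~Krause. Streaming submodular maximization: massive data summarization on the fly. In \emph{KDD}, 2014.

\bibitem{BCL} K.~Ball, E.~Carlen, and E.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae}, 115, 1994.

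\bibitem{BCLMNS} S.~Bikhchandani, S.~Chatterji, R.~Lavi, A.~Mu'alem, N.~Nisan, and A.~Sen. Weak monotonicity characterizes deterministic dominant-strategy implementation. \emph{Econometrica}, 74(4), 2006.

\bibitem{CNN} A.~Chaturvedi, H.~L.~Nguyen, and T.~Nguyen. Streaming submodular maximization with differential privacy. arXiv:2210.14315, 2022.

\bibitem{DSWZ} I.~Dinur, U.~Stemmer, D.~Woodruff, and S.~Zhou. On differential privacy and adaptive data analysis with bounded space. arXiv:2302.05707, 2023.

\bibitem{Dob} S.~Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. In \emph{STOC}, 2011.

\bibitem{DobV} S.~Dobzinski and J.~Vondr\'ak. The computational complexity of truthfulness in combinatorial auctions. In \emph{EC}, 2012.

\bibitem{Dughmi} S.~Dughmi. A truthful randomized mechanism for combinatorial public projects via convex optimization. In \emph{EC}, 2011.

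\bibitem{DRY} S.~Dughmi, T.~Roughgarden, and Q.~Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In \emph{STOC}, 2011.

\bibitem{DV} S.~Dughmi and J.~Vondr\'ak. Limitations of randomized mechanisms for combinatorial auctions. In \emph{FOCS}, 2011.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{ELM} A.~Epasto, X.~Lyu, and P.~Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

\bibitem{EMMZ} A.~Epasto, M.~Mahdian, V.~Mirrokni, and M.~Zampetakis. Optimal approximation--smoothness tradeoffs for soft-max functions. In \emph{NeurIPS}, 2020.

\bibitem{FNSZ} M.~Feldman, A.~Norouzi-Fard, O.~Svensson, and R.~Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In \emph{STOC}, 2020.

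\bibitem{GKKMS} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and A.~Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. In \emph{ICML}, 2024.

\bibitem{GLMRT} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar. Differentially private combinatorial optimization. In \emph{SODA}, 2010.

\bibitem{HK} Z.~Huang and S.~Kannan. The exponential mechanism for social welfare: private, truthful, and nearly optimal. In \emph{FOCS}, 2012.

\bibitem{LP} E.~Levitin and B.~Polyak. Constrained minimization methods. \emph{USSR Computational Mathematics and Mathematical Physics}, 6(5), 1966.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22(1), 1993.

\bibitem{PSS} C.~Papadimitriou, M.~Schapira, and Y.~Singer. On the hardness of being truthful. In \emph{FOCS}, 2008.

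\end{thebibliography}
\end{document}
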